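# A short analysis of the demixing algorithm for empirical distribution functions, with a correction to its last step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two samples whose homogeneity is rejected by the Kolmogorov-Smirnov test, the demixing algorithm of Munteanu and Wornowizki computes the largest weight with which one empirical distribution function can enter a mixture in the confidence band around the other. It then completes this mixture to a distribution function. We give a short, self-contained correctness proof based on one scaling lemma and one invariant. The proof also shows that, in exact arithmetic, the main loop stops after at most $n+1$ rounds on $n$ data points. For sorted input and precision $\varepsilon$, the known $O(n\log(1/\varepsilon))$ runtime bound follows. One part of the original theorem is false as printed: the completion step can miss the optimal distance by a factor of $3/2$, though never by more. We prove that it is optimal once two of its operations are interchanged.

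## 1 Introduction

Suppose that a simulation producing $y_1,\dots,y_{n_2}$ is meant to imitate a process from which $x_1,\dots,x_{n_1}$ were observed. Write $G$ and $F$ for the empirical distribution functions of the simulated and the observed sample. Let $K_\alpha>0$ be the critical value of the Kolmogorov-Smirnov test and put

$$r=K_\alpha\sqrt{\frac{n_1+n_2}{n_1n_2}},\qquad L=\max(0,F-r),\qquad U=\min(1,F+r).$$

The test rejects unless $G$ lies in the confidence band, that is, unless $L\le G\le U$. After a rejection, one would like to keep as much of the simulation as possible and to mix in a correction $\mathcal H$ so that $sG+(1-s)\mathcal H$ lies in the band.

Munteanu and Wornowizki [4] formulate this task as two optimisation problems and give an algorithm for them. Their main result, Theorem 6, states that the algorithm solves both problems, and their Theorem 7 bounds its runtime. The proof takes five lemmas. Most of the work lies in their Lemmas 2 to 4, which follow the iterates through an induction, a case distinction and a long argument by contradiction.

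We analyse the same algorithm, including its acceleration steps, but we compare mixtures by their increments instead of their values. In this order, a shrunken iterate stays below the least mixture for its new weight (Lemma 2). This fact, proved in a few lines, takes the place of those three lemmas. The resulting invariant also gives finite termination in exact arithmetic, where the proof in [4] gives convergence.

The claim of [4] about the second problem cannot be proved as printed, since Section 5 gives a counterexample with seven observations. The final step truncates certain residuals before fitting a monotone function to them, and it should truncate afterwards. We prove the full optimality claim with this change. For the unchanged step we prove feasibility, optimality when the truncation is inactive, and a sharp factor of $3/2$ in general.

Several ingredients are known. The formula for the least correction and the pairwise inequalities (1) below appear in the proof of Lemma 1 of [4], and our runtime argument is essentially the one given there. The formula is a discrete Skorokhod reflection [7], and Lemma 2 rests on an elementary case of the comparison properties of reflection maps, see [3, 6]. The termination argument resembles the one for Dinkelbach's method [2] on finitely many ratios. The midpoint formula for $L_\infty$ isotonic regression goes back to Ubhaya [9], see also Stout [8], and its truncated form is due to del Barrio, Inouzhe and Matrán [1]. We prove everything that we use.

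The demixing method also appears in the article [5] and in Chapter 2 of the dissertation [10]. We have not been able to examine the proofs in these two versions, so our comparison and our counterexample refer to [4]. We know of no other proof of the theorem.

Section 2 states the two problems and Section 3 recalls the algorithm. Section 4 contains the proofs, Section 5 applies the algorithm to the counterexample, and Section 6 concludes.

## 2 Problem Definition

Let $z_1<\dots<z_n$ be the distinct values of the joint sample. All functions considered are right-continuous step functions with jumps at these points only. We write $f(j)$ for $f(z_j)$ and $f(0)$ for the value to the left of $z_1$. The boundaries $L\le U$ are nondecreasing, $U$ is positive, and

$$L(0)=G(0)=0,\qquad F(n)=G(n)=U(n)=1.$$

Mixtures and corrections vanish at index $0$. For such functions we write

$$f\preceq g\quad\Longleftrightarrow\quad g-f\ \text{ is nondecreasing on }\{0,\dots,n\}.$$

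This is a partial order, and $f\preceq g$ implies $f\le g$. A function $f\le U$ has the form $sG+(1-s)\mathcal H$, with $\mathcal H$ nondecreasing and $[0,1]$-valued, exactly when $sG\preceq f$. The problems of [4] can therefore be stated in terms of the mixture $f$.

**Problem 1.** Find the largest $s\in[0,1]$ for which some $f$ satisfies $sG\preceq f$ and $L\le f\le U$.

We call $s$ *feasible* if such an $f$ exists. The optimum is denoted by $s_{opt}$, and the pointwise least corresponding mixture by $\mathcal F_{min}$. Both exist by Lemma 1 below.

The mixture $\mathcal F_{min}$ may have total mass less than one. The missing mass is to be placed so as to fit $F$ on a final segment $M=\{q,\dots,n\}$, where $q\ge1$. Put $\|v\|_M=\max_{j\in M}|v(j)|$.

**Problem 2.** Minimise $\|F-f\|_M$ subject to $s_{opt}G\preceq f$, $\ L\le f\le U$ and $f(n)=1$.

The further constraint $f\ge\mathcal F_{min}$ listed in [4] holds automatically. As in the proof of Theorem 6 there, $M$ is the set $M_{norm}$ selected by the normalisation step. Our argument works for any final segment on which that step is run.

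## 3 The Algorithm

If $L\le G\le U$, the algorithm returns $s=1$, which is optimal, and no correction is needed. From now on we assume that the test rejects. In particular, $r<1$.

We follow the text of [4] where its pseudocode has evident misprints, namely in the definition of the band and in the running maximum of the binary search. We write $\operatorname{mon}(v)(j)=\max_{0\le i\le j}v(i)$ for the least nondecreasing majorant of $v$.

> **Algorithm 1** (Demixing [4])
>
> 1. Set $s\leftarrow1$, $f\leftarrow G$, $\lambda\leftarrow r$.
> 2. Repeat the following *round* until $L\le f\le U$:
>    - if $f(j)>U(j)$ for some $j$, apply Shrink-Down;
>    - if $f(j)<L(j)$ for some $j$, apply Push-Up;
>    - apply the binary search step.
> 3. Normalise $f$, and return $s$ and $\mathcal H=(f-sG)/(1-s)$.

To *shrink by* $t$ means to replace $(s,f)$ by $(ts,tf)$. Both Shrink-Down and Push-Up choose $t$ as the largest number satisfying some of the inequalities

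$$L(i)-tf(i)\le U(j)-tf(j),\qquad 0\le i\le j\le n. \tag{1}$$

### 3.1 Shrink-Down

This step shrinks by $t=\min\{U(j)/f(j): f(j)>0\}<1$, the largest number satisfying (1) for $i=0$ and all $j$. Afterwards $f\le U$, and there is a *contact*, that is, an index at which $f=U$.

### 3.2 Push-Up

Let $p$ be the first contact. If $f(i)<L(i)$ for some $i<p$, the step shrinks by

$$t=\min_{i<p}\frac{f(p)-L(i)}{f(p)-f(i)}<1 .$$

The denominators are positive because $f(i)<U(i)\le U(p)=f(p)$. Hence $t$ is the largest number satisfying (1) for $j=p$ and all $i\le p$. Whether or not it has shrunk, the step ends with the *refill*

$$f\leftarrow sG+\operatorname{mon}\bigl(\max(f,L)-sG\bigr).$$

### 3.3 Binary search

This step computes $b=(\lambda+s)/2$ and $f_b=bG+\operatorname{mon}(L-bG)$. If $f_b\le U$, it sets $\lambda\leftarrow b$. Otherwise it sets $(s,f)\leftarrow(b,f_b)$.

### 3.4 Normalisation

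Let $e=F-f$ be the residual and $m=e(n)=1-f(n)$ the missing mass. If no mass is missing, nothing is added, and $q$ may be chosen arbitrarily.

If $m>0$, let $q$ be the first index with $e(q)>0$ after the last contact, or after index $1$ if there is no contact. If $e\le-m$ somewhere on $\{q,\dots,n\}$, then $q$ is moved to the first index with $e(q)>0$ after the last such place. These indices exist because $e(n)>0$. This defines $M=\{q,\dots,n\}$.

For a function $d$ on $M$ put

$$\overline d(j)=\max_{q\le i\le j}d(i),\qquad \underline d(j)=\min_{j\le i\le n}d(i),\qquad \operatorname{mid}(d)=\tfrac12\bigl(\overline d+\underline d\bigr).$$

The step adds to $f$ a function which vanishes outside $M$. On $M$, the *printed* version of [4] adds $k^\circ$ and the *corrected* version adds $k$, where

$$k^\circ=\max\bigl(0,\operatorname{mid}(\min(e,m))\bigr),\qquad k=\max\bigl(0,\min(\operatorname{mid}(e),m)\bigr).$$

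The two versions differ only in the order of $\operatorname{mid}$ and $\min(\cdot\,,m)$.

## 4 Analysis of the algorithms

We first describe the least mixture for each weight. Correctness and runtime are then derived from its dependence on the weight.

### 4.1 Preliminaries

For $s\in[0,1]$ put $h_s=\operatorname{mon}(L-sG)$ and $\Phi_s=sG+h_s$. Explicitly,

$$\Phi_s(j)=\max_{0\le i\le j}\bigl\{L(i)+s\,(G(j)-G(i))\bigr\}. \tag{2}$$

By the definition of $\operatorname{mon}$, the function $\Phi_s$ is the least $f$ with $sG\preceq f$ and $f\ge L$. All slopes $G(j)-G(i)$ in (2) lie in $[0,1]$, so

$$0\le\Phi_s-\Phi_\sigma\le s-\sigma\qquad\text{for }\sigma\le s. \tag{3}$$

### 4.2 Correctness of the algorithm

The first lemma expresses Problem 1 in terms of $\Phi_s$.

**Lemma 1.** *A weight $s$ is feasible if and only if $\Phi_s\le U$. The feasible weights form an interval $[0,s_{opt}]$ with $r\le s_{opt}<1$, and $\mathcal F_{min}=\Phi_{s_{opt}}$.*

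*Proof.* The first and last claims follow from the minimality of $\Phi_s$. By (3) and $\Phi_0=L$, the feasible weights form a closed interval starting at $0$. It contains $r$, since $\Phi_r\le L+r=\max(r,F)\le U$. It does not contain $1$, since $G\preceq f$ and $f(n)\le1$ force $f=G$, which is not in the band. □

The next lemma is the key to the analysis of the loop.

**Lemma 2.** *If $sG\preceq f\preceq\Phi_s$ and $0\le t\le1$, then $tsG\preceq tf\preceq\Phi_{ts}$.*

*Proof.* The increments of the running maximum $h_s$ are

$$h_s(j)-h_s(j-1)=\max\bigl\{0,\ L(j)-s\,(G(j)-G(j-1))-\Phi_s(j-1)\bigr\}.$$

By (3) they are nonincreasing in $s$, so $h_s\preceq h_{ts}$. For $h=f-sG$ we obtain $0\preceq th\preceq h\preceq h_s\preceq h_{ts}$. Adding $tsG$ gives the claim. □

For the normalisation we need the following known fact, cf. [1, 9].

**Lemma 3.** *Let $d$ be a function on $M$, let $m\ge0$, and put $c=\max(0,\min(\operatorname{mid}(d),m))$. Then $c$ is nondecreasing, and $\|d-c\|_M\le\|d-g\|_M$ for every nondecreasing $g:M\to[0,m]$.*

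*Proof.* Both $\overline d$ and $\underline d$ are nondecreasing, hence so is $c$. With $\delta=\|d-g\|_M$, the monotonicity of $g$ gives

$$g-\delta\le\underline d\le d\le\overline d\le g+\delta .$$

Thus $|\operatorname{mid}(d)-d|\le(\overline d-\underline d)/2\le\delta$. The number $c(j)$ lies between $\operatorname{mid}(d)(j)$ and $g(j)$, and both are within $\delta$ of $d(j)$. □

We can now prove the main theorem. Parts (a) and (b) are Theorem 6 of [4], with the normalisation corrected and a bound on the number of rounds added. Part (c) states what holds without the correction.

**Theorem 4.** *Suppose that the test rejects and that Algorithm 1 is run in exact arithmetic.*

*(a) The loop stops after at most $n+1$ rounds, with $s=s_{opt}$ and $f=\mathcal F_{min}$.*

*(b) With the corrected normalisation, the final mixture solves Problem 2.*

*(c) With the printed normalisation, the final mixture satisfies the constraints of Problem 2, and its distance to $F$ on $M$ is at most $3/2$ times the optimum. It is optimal if $e\le m$ on $M$.*

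*Proof.* Write $\Phi=\Phi_{s_{opt}}$, so that $L\le\Phi\le U$.

**(a)** We show by induction that every operation in the loop preserves

$$\lambda\le s_{opt}\le s,\qquad sG\preceq f\preceq\Phi_s, \tag{4}$$

and that every round ends with $f=\Phi_s$. Initially (4) holds by Lemma 1. The contact required by Push-Up exists. In the first round, either Shrink-Down creates one or $f(n)=G(n)=U(n)$. A later round starts with $f=\Phi_s\ge L$ outside the band, so Shrink-Down is executed.

*Shrinking.* Put $\tau=s_{opt}/s$. Lemma 2 gives $\tau f\preceq\Phi$, so for all $i\le j$

$$L(i)-\tau f(i)\le\Phi(i)-\tau f(i)\le\Phi(j)-\tau f(j)\le U(j)-\tau f(j).$$

Thus $\tau$ satisfies all the inequalities (1). Either shrinking step uses the largest $t$ satisfying some of them, so $\tau\le t<1$. Hence $ts\ge s_{opt}$, and (4) is preserved by Lemma 2.

*Refill and binary search.* By (4), we have $L-sG\le\max(f,L)-sG\le h_s$. Applying $\operatorname{mon}$ shows that the refill produces $f=\Phi_s$. If Push-Up is skipped, then $f\ge L$, and $f=\Phi_s$ already holds by (4) and minimality. In the binary search, $f_b=\Phi_b$, so by Lemma 1 the step tests whether $b\le s_{opt}$. It therefore preserves both (4) and $f=\Phi_s$. This completes the induction.

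If the loop stops, then $\Phi_s\le U$, so $s\le s_{opt}$. With (4) this gives $s=s_{opt}$ and $f=\mathcal F_{min}$.

*Termination.* Consider a round other than the first, and let $p\ge1$ be the first contact after its Shrink-Down step. At the start of the round, $\Phi_s(p)>U(p)$. After the shrinking in Shrink-Down and Push-Up, and before any refill,

$$L(i)-f(i)\le U(p)-f(p)\qquad\text{for all }i\le p.$$

If Push-Up shrinks, this holds by its choice of $t$. If it does not, the left side is at most $0$ and the right side is $0$. Since $sG\preceq f$, it follows that

$$L(i)+s\,(G(p)-G(i))\le L(i)+f(p)-f(i)\le U(p).$$

So now $\Phi_s(p)\le U(p)$ by (2). As $s$ never increases, this remains true by (3). Each index $p$ therefore occurs in at most one round after the first.

**(b)** Now $e=F-\Phi$ and $m=1-\Phi(n)$. Put $h=h_{s_{opt}}$. We have $e\le r$ because $\Phi\ge L$. Moreover,

$$h(i)>h(i-1)\quad\Longrightarrow\quad e(i)=r, \tag{5}$$

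since at such an index $h(i)=L(i)-s_{opt}G(i)>0$, and so $\Phi(i)=L(i)=F(i)-r$.

Let $\Phi+u$ be any mixture satisfying the constraints of Problem 2, and let $\delta=\|e-u\|_M$ be its distance. Then $u\ge0$, $u(n)=m$, and $h+u$ is nondecreasing. The function $u$ itself need not be monotone, so we replace it by $g=\underline u$, which is nondecreasing with values in $[0,m]$.

Fix $j\in M$ and let $i\ge j$ be the first index with $u(i)=g(j)$. If $i>j$, then $u$ drops at $i$, so $h$ jumps there and $e(i)=r\ge e(j)$ by (5). Hence $e(j)\le e(i)$ whether $i>j$ or $i=j$, and

$$-\delta\le e(j)-u(j)\le e(j)-g(j)\le e(i)-u(i)\le\delta . \tag{6}$$

Lemma 3 now gives $\|e-k\|_M\le\delta$.

It remains to check that $\Phi+k$ satisfies the constraints. The function $k$ is nondecreasing, and $k(n)=m$ because $\operatorname{mid}(e)(n)\ge e(n)=m$. So $s_{opt}G\preceq\Phi+k$, and $\Phi+k$ increases from $0$ to $1$. Raising only the last value of $\Phi$ to $1$ gives a mixture that satisfies the constraints and has $\delta\le r$. Therefore $\Phi+k$ is within $r$ of $F$ on $M$. Outside $M$ it equals $\Phi$, so it lies in the band.

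**(c)** Let $\delta$ be the optimal distance. Then $e\le k+\delta\le m+\delta$ on $M$. Replacing $e$ by $\min(e,m)$ leaves $\underline e$ unchanged, since $\underline e\le e(n)=m$, and lowers $\overline e$ by at most $\delta$. Also $\operatorname{mid}(\min(e,m))\le m$. Consequently

$$0\le k-k^\circ\le\delta/2,$$

which gives $\|e-k^\circ\|_M\le3\delta/2$. The constraints hold because $k^\circ$ is nondecreasing, $k^\circ(n)=m$, and $\Phi\le\Phi+k^\circ\le\Phi+k$. Finally, if $e\le m$ on $M$, then $k^\circ=k$. □

By Lemma 3, $k^\circ$ is a best nondecreasing $[0,m]$-valued fit to the *truncated* residual $\min(e,m)$. This is what the regression argument in [4] establishes. Problem 2, however, measures the distance to $e$ itself.

### 4.3 Runtime analysis

As in [4], we model finite precision by relaxing the tests for membership in the band, before the loop and at the end of each round, to $L-\varepsilon\le f\le U+\varepsilon$. Arithmetic operations have unit cost. The following theorem gives the bound of Theorem 7 of [4].

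**Theorem 5.** *Let $\varepsilon\in(0,1)$. With either normalisation, Algorithm 1 performs at most $R=\min\{n+1,\lceil\log_2(1/\varepsilon)\rceil\}$ rounds. On sorted samples it runs in time $O((n_1+n_2)R)$.*

*Proof.* Relaxing the tests can only stop the algorithm earlier, so (4) and the bound $n+1$ remain valid. Shrinking does not increase $s-\lambda$, and the binary search halves it. After $\nu$ rounds, (4) therefore gives $0\le s-s_{opt}\le2^{-\nu}$, and by (3)

$$L\le f=\Phi_s\le\Phi_{s_{opt}}+2^{-\nu}\le U+2^{-\nu}.$$

The loop has thus stopped once $2^{-\nu}\le\varepsilon$. The preprocessing, each round and the normalisation all consist of a bounded number of passes through the data. □

## 5 Application

We apply the algorithm to an example which shows that the correction is needed and that the factor $3/2$ cannot be improved. Take $n_1=5$ and $n_2=2$, with the joint sample in the order $y,x,x,x,x,y,x$, and choose $\alpha$ so that $r=2/5$.

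| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $F$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 0.8 | 1 |
| $G$ | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 1 | 1 |
| $L$ | 0 | 0 | 0 | 0.2 | 0.4 | 0.4 | 0.6 |
| $U$ | 0.4 | 0.6 | 0.8 | 1 | 1 | 1 | 1 |
| $\mathcal F_{min}$ | 0.4 | 0.4 | 0.4 | 0.4 | 0.4 | 0.8 | 0.8 |
| $e$ | −0.4 | −0.2 | 0 | 0.2 | 0.4 | 0 | 0.2 |
| $k^\circ$ | 0 | 0 | 0 | 0.1 | 0.1 | 0.1 | 0.2 |
| $k$ | 0 | 0 | 0 | 0.1 | 0.2 | 0.2 | 0.2 |

*Table 1: The printed and the corrected normalisation on seven observations.*

The test rejects because $G(1)>U(1)$. One Shrink-Down step gives $s_{opt}=4/5$ and $\mathcal F_{min}=\frac45G$. The only contact is $j=1$, the missing mass is $m=0.2$, and $M=\{4,5,6,7\}$. Both completed mixtures satisfy the constraints of Problem 2, but

$$\|e-k^\circ\|_M=0.3,\qquad\|e-k\|_M=0.2 .$$

The printed algorithm therefore does not solve Problem 2 on this input. The two functions in the table have the same two distances on every final segment starting at an index from $2$ to $5$. This includes the segment $\{2,\dots,7\}$ suggested by the verbal description of $M_{norm}$ in Section 2 of [4].

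The failure also occurs at a customary significance level. Replace every observation by eight consecutive distinct ones, so that $n_1=40$ and $n_2=16$. Then $r=2/5$ corresponds to $K_\alpha\approx1.352$, that is, $\alpha\approx0.05$, and the two distances are again $0.3$ and $0.2$.

## 6 Conclusion

The analysis of the demixing loop reduces to the observation that the increments of the least correction $h_s$ do not decrease when $s$ decreases. The resulting invariant covers Shrink-Down, Push-Up and the binary search together, and yields exact termination as well as the runtime bound. The normalisation is optimal when the truncation follows the isotonic regression. In the printed order it is guaranteed only to be within a factor of $3/2$.

The argument for the loop uses only the monotonicity, ordering and end values of the two boundaries, together with a positive feasible starting value for $\lambda$ and the positivity of $U$. The constant width of the band is essential in our treatment of Problem 2, for instance in (5). Extending that part to bands of varying width is a natural next question.
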